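# A majority theorem for multifacility location on expanders with symmetric unbounded unit balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multifacility Weber problem in which each of $m$ links joins $r$ facilities in $\mathbb R^n$ and is measured by its own finite symmetric gauge, whose unit ball may be unbounded. One wrong link can then destroy almost all zero distances. We prove that lowering a few weights repairs this when the network is a good enough expander. Let $0<\eta\le1$ and $\sigma=\eta/(1000nr^2)$, and suppose that the second eigenvalue of the network is at most $\sigma^{10}$. We construct $m$ weightings with the following property. For every $k$, one of them has only optimal solutions whose cost, without the $\sigma^{-28}k+\eta m$ most expensive links, is at most $1+\eta$ times the least cost attainable without $k$ links. No conditioning or randomness of the gauges is assumed. The construction takes polynomial time for rational polyhedral gauges. It gives a constant-factor approximation for the least number of violated equations in rational linear systems with exactly $r$ unknowns per equation on such networks. Without expansion, the corresponding tasks are NP-hard.

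**Key words:** Multifacility location, Zero-distance regions, Outliers, Expanders

## 1 Introduction

Minisum location models are valued, in planning and in statistics, because they resist wrong data. The classical expression of this fact is the majority theorem of Witzgall [22]: under a common norm, a point that carries more than half of the demand is the optimal location, wherever the remaining demand lies. (See Comăneci and Plastria [9] for the breakdown point under gauges of compact convex sets.)

Hinojosa and Puerto [15] extended location analysis to gauges with unbounded unit balls, for which each demand has a whole zero-distance region. Their Lemma 2 is a unanimity theorem: if all these regions meet, their intersection is the optimal set of the Weber problem. It is natural to ask what happens when only most of them meet. The majority theorem then fails completely, even for Euclidean distances to lines in the plane (see Example 1).

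With many new facilities the difficulty is also computational. Putting most links at zero distance includes the problem of satisfying most equations of a sparse linear system. Guruswami and Raghavendra [13] proved that this is NP-hard even when almost all equations can be satisfied. For general systems in $N$ unknowns, the least number of violated equations can be approximated within a factor $O(N/\log N)$ (see Berman and Karpinski [6]).

Stronger guarantees are known under additional assumptions. Decoding by linear programming needs a restricted isometry or null space property (see Candès and Tao [7]). Rescaling the equations beforehand handles very general coefficients when the positions of the errors are random (see Diakonikolas, Park and Tzamos [10]). Locations can be recovered from corrupted pairwise directions under geometric conditions on networks rich in triangles (see Hand, Lee and Voroninski [14]; Lerman, Shi and Zhang [16]; or Li, Shi and Lerman [17]). The results closest in spirit to ours concern finite domains. Nearly satisfiable unique games are easy on expanders (see Arora et al. [3] and Makarychev and Makarychev [19]). General binary constraints can be treated when the expansion is strong relative to the size of the domain (see Barak, Raghavendra and Steurer [5]). In our problem the domain is infinite, and the position of one end of a link does not determine the others.

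We show that, for finite symmetric gauges, sufficiently strong expansion is the only assumption needed. The required expansion depends on the dimension, the size of a link and the accuracy. It does not depend on the gauges or on the number of facilities, so networks of bounded degree are included. From the gauges we construct a list of ordinary convex Weber problems. For every number of outliers, one of them nearly minimizes the nonconvex trimmed objective, at the price of discarding more links (Theorem 1). In particular, if all but a small constant fraction of the links can be put at zero distance, every optimal solution of that problem puts most links exactly at zero distance.

For linear systems with exactly $r$ unknowns per equation and second eigenvalue at most $(1000r^2)^{-10}$, this gives an approximation factor that depends only on $r$ (Corollary 2). To our knowledge, no such guarantee was known for arbitrary coefficients with $r\ge3$. The analogous task over the field with two elements is conjectured to be hard on random sparse networks (see Alekhnovich [1]).

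Section 2 collects the facts on gauges and networks that we need. Section 3 states the problem and shows why reweighting and expansion are needed. Section 4 proves the main theorem and then treats zero distances and polyhedral gauges. Section 5 discusses the limits of the result.

## 2 Mathematical preliminaries

Euclidean inner products and norms are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$. We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order.

A *symmetric gauge* on $\mathbb R^d$ is the gauge of a closed convex set that is symmetric about the origin and has the origin in its interior. Equivalently, it is a seminorm. Its *zero-distance region* $\{z:\varphi(z)=0\}$ is a linear subspace, possibly all of $\mathbb R^d$. As in [15], two classes matter. A *quadratic* gauge has the form $\sqrt{\langle z,Qz\rangle}$ with $Q\succeq0$. A symmetric *polyhedral* gauge has the form $\max_l|\langle p_l,z\rangle|$ for finitely many vectors $p_l$.

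**Lemma 1** (Awerbuch and Kleinberg [4]). *A compact set $P$ that spans a space of dimension $d$ contains a basis in which all points of $P$ have coordinates in $[-2,2]$. Such a basis can be found with a number of linear optimizations over $P$ and arithmetic operations that is polynomial in $d$.*

Existence follows from Cramer's rule on choosing a basis of largest absolute determinant.

**Lemma 2.** *For every symmetric gauge $\varphi$ on $\mathbb R^d$ there is a quadratic gauge $q$ with $\varphi\le q\le2d\,\varphi$.*

*Proof.* The gauge $\varphi$ is the support function of the polar of its unit ball, which is compact and symmetric. Apply Lemma 1 to this polar inside its span, and call the basis $(b_l)$. Put $q(z)^2=4d\sum_l\langle b_l,z\rangle^2$. Then $\varphi(z)\le2\sum_l|\langle b_l,z\rangle|\le q(z)\le2d\,\varphi(z)$. $\square$

A *network* consists of a finite set $V$ of facilities and a family $E$ of $m\ge1$ *links*. Each link is a set of exactly $r\ge2$ facilities, and links may be repeated. Facility $i$ lies in $d_i\ge1$ links. We put $\pi_i=d_i/(rm)$, and write $d(S)$ and $\pi(S)$ for sums over $S\subseteq V$. For scalar or vector functions on $V$ let
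$$(f,g)=\sum_i\pi_i\langle f_i,g_i\rangle,\qquad \|f\|_2=(f,f)^{1/2},\qquad \|f\|_1=\sum_i\pi_i|f_i|.$$

An *arc* is a triple $(e,i,j)$ with $i,j\in e$ and $i\ne j$. The mean over all arcs is denoted by $\operatorname{avg}$. The identity $(f,Ag)=\operatorname{avg}f_ig_j$ defines the self-adjoint operator $A$ of the random walk on the network. Its largest eigenvalue is $1$. Let $\lambda$ be its second largest eigenvalue, or $0$ if that eigenvalue is negative. Then
$$(f,Af)\le(f,1)^2+\lambda\|f\|_2^2.\tag{1}$$

Stars and complete multipartite graphs have $\lambda=0$. There are also arbitrarily large networks of bounded degree with $\lambda$ as small as desired (see Lubotzky, Phillips and Sarnak [18] for $r=2$, and Dumitriu and Zhu [11] for larger $r$).

**Lemma 3.** *If $f,g\ge0$ and $f$ vanishes outside $S$, then*
$$(f,Af)\le(\pi(S)+\lambda)\|f\|_2^2,\qquad (f,Ag)\le3\sqrt{\pi(S)+\lambda}\;\|f\|_2\|g\|_2.$$

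*Proof.* Put $[f,g]=(f,1)(g,1)+\lambda(f,g)$. We have $[f,f]\le(\pi(S)+\lambda)\|f\|_2^2$ and $[g,g]\le2\|g\|_2^2$. With (1), this gives the first inequality.

Both $[f,g]$ and $[f,g]-(f,Ag)$ are positive semidefinite forms. On a nonnegative function the second quadratic form is at most the first. The Cauchy–Schwarz inequality for the two forms therefore gives $(f,Ag)\le2\sqrt{[f,f][g,g]}$. $\square$

## 3 Problem formulation

A *placement* is a family $x=(x_i)_{i\in V}$ of points of $\mathbb R^n$. We write $x_e=(x_i)_{i\in e}\in\mathbb R^{rn}$. Each link has a symmetric gauge $\varphi_e$ on $\mathbb R^{rn}$ and a datum $a_e\in\mathbb R^{rn}$. Its cost is
$$c_e(x)=\varphi_e(x_e-a_e).$$
For weights $w\in[0,1]^E$ the Weber problem is
$$P_w(a)\qquad\min_x\ \sum_{e\in E}w_e\,c_e(x).$$
Its optimal set $M_w(a)$ is nonempty, since the problem asks for the distance from a point to a subspace in a finite-dimensional seminormed space. Any weights of the original model are absorbed in the gauges, so that $w\equiv1$ is the original problem.

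*Remark 1.* For $r=2$, the usual interaction cost $\varphi(x_i-x_j-a)$ has this form. An existing facility is an element of $V$ on whose variable no gauge depends; its position is part of the data. For symmetric gauges, the Weber problem of [15] is thus the case of a star. The classical multifacility problem is the case of a complete multipartite graph. A linear equation in $r$ real unknowns is a link with $n=1$.

For real $k\ge0$ the *trimmed objective* and its optimal value are
$$F_k(x)=\min_{B\subseteq E,\ |B|\le k}\ \sum_{e\notin B}c_e(x),\qquad F_k^*=\min_xF_k(x).$$
This is an ordered median objective, in general nonconvex (see Nickel and Puerto [20]). Let $\nu(x)$ be the number of links with $c_e(x)>0$, and let $\nu^*=\min_x\nu(x)$. Then $F_k(x)=0$ if and only if $\nu(x)\le k$.

*Example 1.* Locate one point in the plane so as to minimize the sum of its Euclidean distances to the lines $\xi_2=(l/m^2)\xi_1$, for $l=1,\dots,m-1$, and $\xi_1=1$. The origin lies on all lines but one. However, a horizontal move towards the last line reduces the distance to it at rate $1$, and increases the other distances at a total rate below $1/2$. Every optimal point therefore lies on the last line, and so on at most one other line.

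Thus the weights must be allowed to change. The next result shows that an assumption on the network is needed as well.

**Proposition 1.** *Fix an integer $p\ge1$ and $0<\varepsilon<1/(4p)$. For $n=r=2$, rational polyhedral gauges and networks with $\lambda\le1/p$, it is NP-hard to distinguish $\nu^*\le\varepsilon m$ from $\nu^*\ge m/(4p)$.*

*Proof.* We use the following theorem of [13]. For integer linear systems with three unknowns per equation, it is NP-hard to decide whether some assignment satisfies a fraction $1-\varepsilon$ of the equations, or no real assignment satisfies more than a quarter of them.

Create a facility for each unknown, whose first coordinate represents its value. Create a facility for each equation, whose position parametrizes the plane of solutions of that equation. Link each equation to its three unknowns, with cost equal to the absolute difference of the two proposed values. If there are $m_0$ links, the two cases give $\nu^*\le\varepsilon m_0$ and $\nu^*\ge m_0/4$.

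Let $d_i$ and $A_0$ be the degrees and the walk operator of this network. Take $m_0$ copies of each link. Add $(p-1)d_id_j$ links with zero gauge between every equation $i$ and every unknown $j$. Now $m=pm_0^2$ and $A=(A_0+(p-1)A_1)/p$, where $A_1$ has the same stationary distribution as $A_0$ and its only nonzero eigenvalues are $1$ and $-1$, both simple. Hence $\lambda\le1/p$, and the two cases become those stated. $\square$

Unless P = NP, no polynomial algorithm can therefore guarantee $\nu(x)\le C\nu^*+\eta m$ on these networks with a constant $C$ and $\eta<1/(4p)$. The case $p=1$ is that of arbitrary networks. We shall be able to remove the term $\eta m$ under the following condition, which involves only the zero-distance regions.

**Definition 1.** The gauges are *$\eta$-nondegenerate* if, for every placement $h$ that vanishes outside one facility $i$, the number of links with $\varphi_e(h_e)>0$ is either $0$ or at least $\eta d_i$.

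## 4 Description of the optimal sets

Throughout this section
$$0<\eta\le1,\qquad\sigma=\frac{\eta}{1000\,nr^2},\qquad\lambda\le\sigma^{10}.$$

We first lower a few weights so that no link dominates at any facility. We then show that the displacements of small cost are described by boundedly many parameters, however many facilities there are. Finally we vary the weights so that no small set of links can control those parameters in all the problems of a list.

By Lemma 2, fix quadratic gauges $q_e(z)=\sqrt{\langle z,Q_ez\rangle}$ with
$$\varphi_e\le q_e\le2rn\,\varphi_e.\tag{2}$$
Let $Q_{ei}$ be the diagonal block of $Q_e$ that belongs to $i\in e$, and put $S_i(w)=\sum_{e\ni i}w_e^2Q_{ei}$.

**Definition 2.** The weights $w$ are *balanced* if $\sigma d_iw_e^2Q_{ei}\preceq S_i(w)$ whenever $i\in e$.

The next lemma adapts the reweighting of Cohen et al. [8], so that it works at all facilities simultaneously.

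**Lemma 4.** *For every $Z\subseteq E$ there are balanced weights in $[0,1]^E$ that vanish on $Z$ and equal $1$ on all but at most $\eta m$ of the other links. If the gauges are $\eta$-nondegenerate, at most $2|Z|$ of these weights vanish.*

*Proof.* Let $\mu_0>0$ be a lower bound for the positive eigenvalues of all matrices $\sum_{e\in I}Q_{ei}$, where $i\in V$ and $I$ is a set of links containing $i$. Choose an integer $L\ge1$ with $4^L\mu_0\ge8m\sum_e\operatorname{tr}Q_e$.

Start with $w=0$ on $Z$ and $w=1$ elsewhere. As long as some pair $i\in e$ satisfies
$$w_e>2^{-L(m+1)}\quad\text{and}\quad2\sigma d_iw_e^2Q_{ei}\not\preceq S_i(w),$$
halve $w_e$ and assign $e$ to $i$, cancelling any earlier assignment of $e$. The process stops after at most $Lm(m+1)$ steps. Write $S_i$ for the final matrices.

If $e$ is assigned to $i$, some $z$ satisfies
$$8\sigma d_iw_e^2\langle z,Q_{ei}z\rangle>\langle z,S_iz\rangle.\tag{3}$$
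Indeed, this held just after the last halving of $w_e$, and later steps can only reduce the right side. It follows that $w_e^2\operatorname{tr}(S_i^+Q_{ei})>1/(8\sigma d_i)$, where $S_i^+$ is the pseudoinverse. Over all $e\ni i$ these nonnegative traces sum to $\operatorname{rank}S_i\le n$. So at most $8n\sigma d_i$ links are assigned to $i$, and at most $8nr\sigma m\le\eta m$ links were ever halved.

One of the $m+1$ intervals $(2^{-L(l+1)},2^{-Ll}]$, $0\le l\le m$, contains no weight. Call it $(2^{-L}\theta,\theta]$. Let $Z'$ be the set of links outside $Z$ with weight at most $2^{-L}\theta$. All of them were halved. Set their weights to zero, call the result $w'$, and put $S_i'=S_i(w')$. For $z$ in the range of $S_i'$,
$$\langle z,(S_i-S_i')z\rangle\le\frac{\theta^2\mu_0|z|^2}{8m}\le\frac{\langle z,S_i'z\rangle}{8m}.\tag{4}$$
If $w'_e>0$, the stopping rule and (4) give $\sigma d_iw_e^2\langle z,Q_{ei}z\rangle\le\langle z,S_i'z\rangle$ on that range. Both matrices vanish on $\ker S_i'$. Hence $w'$ is balanced.

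Now assume nondegeneracy. Let $Y$ be the set of facilities with $\ker S_i'\ne\bigcap_{e\ni i}\ker Q_{ei}$. For $i\notin Y$, the vector in (3) can be taken in the range of $S_i'$. Then (4) shows that no link of $Z'$ is assigned to $i$. Thus $|Z'|\le8n\sigma d(Y)$.

For $i\in Y$, some $z\in\ker S_i'$ has $Q_{ei}z\ne0$ for one link, and hence for at least $\eta d_i$ links. All these links have $w'_e=0$. Thus $\eta d(Y)\le r(|Z|+|Z'|)$. Since $8nr\sigma/\eta\le1/2$, we obtain $|Z'|\le|Z|$. $\square$

Fix balanced weights $w$. Give $H_i=\mathbb R^n/\ker S_i(w)$ the Euclidean norm whose square is $\langle z,S_i(w)z\rangle/(\sigma d_i)$, and let $H=\bigoplus_iH_i$. From now on $|h_i|$, $\|h\|_1$, $\|h\|_2$ and adjoints refer to these norms.

The functions $w_eq_e(h_e)$ and $w_e\varphi_e(h_e)$ are well defined on $H$. The column blocks of $w_eQ_e^{1/2}$ give maps $D_{ei}:H_i\to\mathbb R^{rn}$ with
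$$w_eq_e(h_e)=\Big|\sum_{i\in e}D_{ei}h_i\Big|,\qquad\|D_{ei}\|\le1,\qquad\sum_{e\ni i}D_{ei}^*D_{ei}=\sigma d_i\,\mathrm{Id}.\tag{5}$$
For $I\subseteq E$ put
$$\Phi_I(h)=\frac1{rm}\sum_{e\in I}w_e\varphi_e(h_e),\qquad\Phi=\Phi_E.$$
By (2) and (5), $w_e\varphi_e(h_e)\le\sum_{i\in e}|h_i|$, and so $\Phi(h)\le\|h\|_1$. Let $G$ be the positive semidefinite operator on $H$ given by
$$(h,Gh)=\frac1{rm}\sum_ew_e^2q_e(h_e)^2=\sigma\|h\|_2^2+(r-1)\operatorname{avg}\langle D_{ei}h_i,D_{ej}h_j\rangle.\tag{6}$$

The following proof uses the tensoring argument of [3] and [5]. A related comparison of spectra appears in Anderson et al. [2].

**Lemma 5.** *The operator $G$ has at most $\sigma^{-2}/30$ eigenvalues in $[0,3\sigma/4]$, counted with multiplicity.*

*Proof.* Let $u^1,\dots,u^K$ be orthonormal eigenvectors for these eigenvalues. Define $T_i:\mathbb R^K\to H_i$ by $T_i\xi=\sum_l\xi_lu^l_i$, and let $\rho_i=\|T_i\|_F$. Then
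$$\sum_i\pi_iT_i^*T_i=\mathrm{Id},\qquad\sum_i\pi_i\rho_i^2=K.\tag{7}$$
For an arc write $N=D_{ei}^*D_{ej}$. Summing (6) over the $u^l$ gives
$$\sigma K/4\le r\operatorname{avg}|\operatorname{tr}(T_i^*NT_j)|\le r\operatorname{avg}\big(\|N\|_F\|T_jT_i^*\|_F\big).$$
Put $Y_i=T_i^*T_i/\rho_i$, with $Y_i=0$ if $\rho_i=0$. Then $\|Y_i\|_F\le\rho_i$ and $\|T_jT_i^*\|_F^2=\rho_i\rho_j\operatorname{tr}(Y_iY_j)$. By the Cauchy–Schwarz inequality,
$$\Big(\frac{\sigma K}{4r}\Big)^2\le\operatorname{avg}\big(\|N\|_F^2\rho_i\rho_j\big)\cdot\operatorname{avg}\operatorname{tr}(Y_iY_j).$$

Reversing an arc replaces $N$ by its adjoint, and $\|N\|_F\le\|D_{ei}\|_F$. So the first factor is at most $\operatorname{avg}(\|D_{ei}\|_F^2\rho_i^2)$, which is at most $\sigma nK$ by (5) and (7).

Applying (1) to each matrix entry bounds the second factor by $\|\bar Y\|_F^2+\lambda K$, where $\bar Y=\sum_i\pi_iY_i$. By (7),
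$$\|\bar Y\|_F^2=\sum_i\pi_i\operatorname{tr}(Y_i\bar Y)\le\sum_i\pi_i\|T_i\bar Y\|_F\le\Big(\sum_i\pi_i\|T_i\bar Y\|_F^2\Big)^{1/2}=\|\bar Y\|_F,$$
so $\|\bar Y\|_F\le1$. Therefore $\sigma K/(16nr^2)\le1+\lambda K$. Since $\lambda\le\sigma/(32nr^2)$, we get $K\le32nr^2/\sigma\le\sigma^{-2}/30$. $\square$

Next we pass from sums of squares to sums of distances. Expansion is used to prevent concentration on a small set, as in Guruswami, Lee and Razborov [12].

**Lemma 6.** *There is a subspace $H'\subseteq H$ of codimension at most $\sigma^{-2}/30$ on which $\|h\|_1\le2rn\,\sigma^{-6}\Phi(h)$.*

*Proof.* Choose any $\theta\in[\sigma/2,3\sigma/4]$. Let $u^1,\dots,u^K$ be an orthonormal basis of the sum of the eigenspaces of $G$ with eigenvalue at most $\theta$. Define $T_i$ and $\rho_i$ as before, so that (7) holds. Choose any $U\subseteq V$ with $\rho_i\le2\sigma^{-4}$ on $U$ and $\rho_i\ge\sigma^{-4}$ outside $U$. Put
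$$\Lambda h=\sum_{i\in U}\pi_iT_i^*h_i\in\mathbb R^K.$$
We prove the inequality for every $h$ with
$$|\Lambda h|\le\|h\|_1/10.\tag{8}$$
By Lemma 5 we can then take $H'=\ker\Lambda$.

Normalize $\|h\|_1=1$ and put $\varepsilon=\frac1{rm}\sum_ew_eq_e(h_e)$. By (2) it suffices to prove $\varepsilon\ge\sigma^6$. Suppose that $\varepsilon<\sigma^6$. Let
$$f_i=|h_i|,\qquad S=\{i:f_i>\sigma^{-3}\},\qquad\mu=\sum_{i\in S}\pi_if_i.$$
Then $\pi(S)\le\sigma^3\mu$. By (5),
$$\sum_{e\ni i}|D_{ei}h_i|\ge\sigma d_if_i,\qquad|D_{ei}h_i|\le w_eq_e(h_e)+\sum_{j\in e\setminus\{i\}}\sqrt{f_if_j}.$$
The second inequality follows from $|D_{ei}h_i|\le f_i$ if some other $j\in e$ has $f_j\ge f_i$, and from the triangle inequality otherwise. Sum over $i\in S$, divide by $rm$ and use Lemma 3:
$$\sigma\mu\le r\varepsilon+r\big(\sqrt f\,1_S,A\sqrt f\big)\le r\varepsilon+3r\sigma^{3/2}\mu+3r\sqrt{\lambda\mu}.$$
Here $3r\sigma^{3/2}\le\sigma/4$ and $3r\sqrt{\lambda\mu}\le\sigma\mu/4+9r^2\lambda/\sigma$. Consequently
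$$\mu\le2r\varepsilon/\sigma+18r^2\lambda/\sigma^2\le3r\sigma^5.$$

Let $g=h1_{V\setminus S}$, so that $\|g\|_2\ge1-\mu$. The orthogonal projection of $g$ on the span of the $u^l$ has coordinate vector
$$\Lambda h-\Lambda(h1_S)+\sum_{i\notin U}\pi_iT_i^*g_i.$$
The last sum has norm at most $\|g1_{V\setminus U}\|_2$, and (7) gives $\pi(V\setminus U)\le K\sigma^8$. So the projection has norm at most $1/10+2\sigma^{-4}\mu+\sigma\sqrt K<1/2$. It follows that
$$(g,Gg)\ge\frac\sigma2\Big((1-\mu)^2-\frac14\Big)\ge\frac\sigma4.$$
On the other hand, $w_eq_e(g_e)\le r\sigma^{-3}$ for every link. Hence
$$(g,Gg)\le r\sigma^{-3}(\varepsilon+\mu)\le4r^2\sigma^2\le\sigma/250,$$
a contradiction. $\square$

The remaining directions may be arbitrarily cheap. The next lemma measures how much each link can influence them. We write $s(I)=\sum_{e\in I}s_e$.

**Lemma 7.** *There are a subspace $W\subseteq H$ and numbers $s_e\ge0$, with $s(E)\le\sigma^{-2}/15$ and $s_e=0$ whenever $w_e=0$, such that*

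1. *$\min_{u\in W}\|h-u\|_1\le rn\,\sigma^{-8}\Phi(h)$ for all $h\in H$;*
2. *$\Phi_I(u)\le s(I)\Phi(u)$ for all $u\in W$ and $I\subseteq E$.*

*Proof.* Let $H^0=\{h:\Phi(h)=0\}$. The quotient $H/(H'+H^0)$ has dimension $K\le\sigma^{-2}/30$. The image of $\{\Phi\le1\}$ is compact and spans it. By Lemma 1 there are $b^1,\dots,b^K\in H$ with $\Phi(b^l)\le1$ whose classes form a basis, and in this basis every $h$ has coordinates $|\xi_l|\le2\Phi(h)$. Define
$$W=H^0+\operatorname{span}\{b^1,\dots,b^K\},\qquad s_e=2\sum_l\Phi_{\{e\}}(b^l).$$
Then $s(E)\le2K$. Every $u\in W$ differs from $\sum_l\xi_lb^l$ by an element of $H^0$, with $|\xi_l|\le2\Phi(u)$. This proves the second assertion.

Every $h$ can be written as $u+g$, where $u\in H^0+\sum_l\xi_lb^l$ and $g\in H'$. Then $\Phi(g)\le(1+2K)\Phi(h)$. The first assertion follows from Lemma 6, because $2(1+2K)\le\sigma^{-2}$. $\square$

Outliers may be concentrated at a few facilities. We set those facilities aside by a standard pruning of expanders (see e.g. Upfal [21]). The result does not depend on the weights, which is essential later.

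**Lemma 8.** *Let $B\subseteq E$ with $|B|\le\sigma^{28}m$. There is $X\subseteq V$ such that the set $B'$ of links that belong to $B$ or meet $X$ satisfies $|B'|\le\sigma^{-10}|B|$, and each $i\notin X$ lies in at most $2\sigma^9d_i$ links of $B'$.*

*Proof.* Let $X_0$ consist of the facilities lying in more than $\sigma^9d_i$ links of $B$. Then $d(X_0)\le r\sigma^{-9}|B|$ and $\pi(X_0)\le\sigma^{19}$. Start with $X=X_0$. While more than $\sigma^9d_i$ links of some $i\notin X$ meet $X$, add $i$ to $X$.

We claim that $\pi(X)\le2\pi(X_0)$ throughout. Suppose that this holds before $i$ is added. Since $\sigma^9\pi_i\le\pi(X)$, the enlarged set has $\pi(X)\le4\sigma^{10}$. Each added facility $j$ created at least $2\sigma^9d_j$ arcs inside $X$. So Lemma 3 gives
$$\frac{2\sigma^9}{r}\big(\pi(X)-\pi(X_0)\big)\le(1_X,A1_X)\le5\sigma^{10}\pi(X)\le\frac{\sigma^9}{r}\pi(X),$$
which proves the claim.

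At the end $|B'|\le|B|+2r\sigma^{-9}|B|\le\sigma^{-10}|B|$. The bound at each $i\notin X$ follows from the definition of $X_0$ and the stopping rule. $\square$

**Lemma 9.** *Let $w$ be balanced, let $s$ be given by Lemma 7 and let $B'$ be given by Lemma 8. If $s(B')\le\sigma^9$, then for all data $a$, all $x\in M_w(a)$ and all placements $y$,*
$$\sum_{e\notin B'}w_ec_e(x)\le(1+\eta)\sum_{e\notin B'}w_ec_e(y).$$

*Proof.* Let $h\in H$ be the class of $x-y$. Choose $u\in W$ minimizing $\|(h-u)1_{V\setminus X}\|_1$. Put
$$g=(h-u)1_{V\setminus X},\qquad v=u+g.$$
Then $v=h$ outside $X$. By the choice of $u$, every $u'\in W$ satisfies $\|v-u'\|_1\ge\|g\|_1$. So Lemma 7 gives $\|g\|_1\le rn\sigma^{-8}\Phi(v)$.

Since $g$ vanishes on $X$, Lemma 8 gives
$$\Phi_{B'}(g)\le2\sigma^9\|g\|_1\le2rn\sigma\,\Phi(v).$$
The second assertion of Lemma 7 gives
$$\Phi_{B'}(u)\le\sigma^9\big(\Phi(v)+\|g\|_1\big)\le2rn\sigma\,\Phi(v).$$
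Thus $\Phi_{B'}(v)\le4rn\sigma\,\Phi(v)$. Moreover $\Phi(v)=\Phi_{B'}(v)+\Phi_{E\setminus B'}(h)$ and $4rn\sigma\le\eta/500$. Therefore
$$\Phi_{B'}(v)\le\frac\eta3\,\Phi_{E\setminus B'}(h).\tag{9}$$

Represent $v$ by a placement that equals $x-y$ outside $X$. Then $x-v$ agrees with $y$ on every link outside $B'$. Write $R(x)$ and $R(y)$ for the two sums in the statement. Comparing the optimal placement $x$ with $x-v$, and using (9), we find
$$R(x)\le R(y)+\sum_{e\in B'}w_e\varphi_e(v_e)\le R(y)+\frac\eta3\big(R(x)+R(y)\big).$$
Finally, $(1+\eta/3)/(1-\eta/3)\le1+\eta$. $\square$

We can now prove the main result.

**Theorem 1.** *Let $0<\eta\le1$, $\sigma=\eta/(1000nr^2)$ and $C=\sigma^{-28}$. Consider a network with $\lambda\le\sigma^{10}$ and arbitrary symmetric gauges. There are weights $w^1,\dots,w^m\in[0,1]^E$, independent of the data, with the following property. For all data $a$ and every integer $k\ge0$ there is an index $t$ such that:*

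1. *$w^t_e=1$ for all but at most $Ck+\eta m$ links;*
2. *every $x\in M_{w^t}(a)$ satisfies*
$$F_{Ck+\eta m}(x)\le(1+\eta)F_k^*;$$
3. *if the gauges are $\eta$-nondegenerate and $F_k^*=0$, every $x\in M_{w^t}(a)$ satisfies $\nu(x)\le Ck$.*

*Proof.* Give each link a load, initially zero. At stage $t=1,\dots,m$, let $Z_t$ be the set of links with load at least $1$. Obtain $w^t$ from Lemma 4 with $Z=Z_t$, and obtain $s^t$ from Lemma 7. Then add $\min\{1,s^t_e\}$ to the load of each link $e$.

A link of $Z_t$ has weight zero, so it receives no more load. Hence no load exceeds $2$. Counting the total load also gives $|Z_t|\le(t-1)\sigma^{-2}/15$.

Fix $a$ and $k$. If $Ck\ge m$, all three assertions are trivial. Otherwise choose $y$ and $B$ with $|B|\le k$ and $\sum_{e\notin B}c_e(y)=F_k^*$. Let $B'$ be given by Lemma 8.

A stage with $s^t(B')>\sigma^9$ adds more than $\sigma^9$ to the total load of $B'$. The number of such stages is therefore at most
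$$2\sigma^{-9}|B'|\le2\sigma^{-19}k<m.$$
Let $t$ be the first stage with $s^t(B')\le\sigma^9$. Then $t-1\le2\sigma^{-19}k$, and so $|Z_t|\le\sigma^{-21}k$. By Lemma 4, the set $B''=B'\cup\{e:w^t_e\ne1\}$ has at most
$$\sigma^{-10}k+\sigma^{-21}k+\eta m\le Ck+\eta m$$
elements. This proves the first assertion.

For $x\in M_{w^t}(a)$, Lemma 9 gives
$$\sum_{e\notin B''}c_e(x)\le\sum_{e\notin B'}w^t_ec_e(x)\le(1+\eta)\sum_{e\notin B'}w^t_ec_e(y)\le(1+\eta)F_k^*.$$
This proves the second assertion.

If $F_k^*=0$, the same inequalities show that a link of positive cost belongs to $B'$ or has weight zero. Under nondegeneracy there are at most $|B'|+2|Z_t|\le Ck$ such links. $\square$

*Remark 2.* Dense graphs need no spectral assumption. Suppose that $r=2$, no link is repeated, and $m\ge\delta\binom{|V|}2$. Add the missing links with zero gauge, which makes $\lambda=0$, and apply Theorem 1 with $\delta\eta$ in place of $\eta$. The first two assertions follow, with a list of $\binom{|V|}2$ weightings and $C=(4000n/(\delta\eta))^{28}$.

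### 4.1 The majority theorem for zero-distance regions

Taking $k=\nu^*$ in Theorem 1 gives the statement that fails in Example 1.

**Corollary 1.** *Under the assumptions of Theorem 1, for all data $a$ there is an index $t$ such that every optimal solution of $P_{w^t}(a)$ has at most $C\nu^*+\eta m$ links at positive distance. If the gauges are $\eta$-nondegenerate, the bound is $C\nu^*$.*

In particular, suppose that some placement puts a fraction $1-\eta/C$ of the links at zero distance. Then the whole optimal set of one problem in the list puts a fraction at least $1-2\eta$ at zero distance. The gauges and data of the remaining links can be arbitrary.

The proof also locates the optimal solutions. When $F_k^*=0$, the right side of (9) vanishes, and so $\Phi(v)=0$. Outside $X$, every optimal solution therefore equals $y+v$ for a displacement $v$ that lies in the zero-distance region of every link of positive weight.

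### 4.2 The problem with polyhedral gauges

Suppose that $\varphi_e(z)=\max_l|\langle p_{el},z\rangle|$. As in [15], Problem $P_w(a)$ is a linear program:
$$\min\ \sum_ew_ez_e\qquad\text{s.t.}\qquad-z_e\le\langle p_{el},x_e-a_e\rangle\le z_e\quad\text{for all }e,l.$$

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that the gauges are polyhedral and that $\eta$, the vectors $p_{el}$ and the data are rational. Then the weights $w^1,\dots,w^m$ can be computed deterministically in time polynomial in the input size. So can a placement satisfying the inequality in assertion 2 for a given $k$, and a placement satisfying the bounds of Corollary 1.*

*Proof.* We check one stage of the construction. A stage depends on the earlier ones only through the set $Z_t$, so the sizes of the numbers do not compound.

Lemma 2, with the basis chosen among the vectors $\pm p_{el}$, gives rational matrices $Q_e$ of polynomial size. The product of the positive eigenvalues of a nonzero integer positive semidefinite matrix is a positive integer. After clearing denominators, this gives an explicit $\mu_0$ for which $L$ in Lemma 4 is polynomially bounded. Each semidefiniteness test is performed exactly.

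In rational bases of the spaces $H_i$, the inner product of $H$ and the form $(h,Gh)$ have rational matrices of polynomial size. The operator $G$ has at most $n|V|$ eigenvalues. By approximating them, we choose the number $\theta$ of Lemma 6 at distance at least $\sigma/(20n|V|)$ from all of them. An orthonormal basis of the corresponding invariant subspace can then be approximated within $2^{-b}$, in time polynomial in $b$ and the input size.

A polynomial value of $b$ suffices to choose an admissible set $U$ and a rational map $\Lambda':H\to\mathbb R^K$ with $|\Lambda'h-\Lambda h|\le\|h\|_1/10$ for all $h$. Every $h\in\ker\Lambda'$ satisfies (8). So the rational subspace $\ker\Lambda'$ serves as $H'$.

In Lemma 7, the subspace $H^0$ is rational and $\{\Phi\le1\}$ is the projection of a rational polyhedron of polynomial size. Each optimization required by Lemma 1 is a linear program over this fixed polyhedron. We take basic optimal solutions, whose sizes are bounded independently of the objective. This gives the numbers $s_e$ exactly.

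Finally, solve the $m$ linear programs $P_{w^t}(a)$. Keep the solution with the smallest value of $F_{Ck+\eta m}$, or of $\nu$. $\square$

**Corollary 2.** *Consider a system of linear equations with rational data and exactly $r\ge2$ nonzero coefficients in each equation. Suppose that the network formed by the supports of the equations has $\lambda\le(1000r^2)^{-10}$. Then one can find, in deterministic polynomial time, an assignment that violates at most $(1000r^2)^{28}$ times as many equations as the best real assignment.*

*Proof.* Take $n=1$. Represent the equation $\langle p_e,x_e\rangle=b_e$ by the gauge $\varphi_e(z)=|\langle p_e,z\rangle|$ and a rational $a_e$ with $\langle p_e,a_e\rangle=b_e$. Changing one unknown affects every equation that contains it, so the gauges are $1$-nondegenerate. Apply Corollary 1 and Theorem 2 with $\eta=1$. $\square$

## 5 Concluding remarks

On a sufficiently good expander, the unanimity theorem for zero-distance regions becomes a majority theorem once a few weights are lowered. The bounds are uniform over all finite symmetric gauges and do not depend on the number of facilities. By Proposition 1, unless P = NP, an efficient method cannot have an additive loss smaller than a constant times $\lambda m$ in general. Our loss, for fixed $n$ and $r$, is of order $\lambda^{1/10}m$. The exponents and constants have not been optimized, and they are far too large for direct practical use.

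The proof uses that the zero-distance regions are linear subspaces and that the gauges are finite. We have not treated the other gauges of [15], whose zero-distance regions are general cones or whose unit balls have the origin on their boundary. For polyhedral cones, the corresponding question is whether nearly feasible systems of linear inequalities on expanders can be nearly satisfied in polynomial time. We leave it open.
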